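# A Phase Transition in the Decay of Commutation Relations for Chains of Quasilinear Quantum Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a chain of identical finite-level quantum systems with a time-independent, energy-conserving direct coupling between nearest neighbours. Each system has its own Markovian thermal reservoir, whose coupling operators generate the Lie algebra of all traceless matrices. The mean values of the two-point commutators decay at a rate which is independent of the length of the chain and of the direct coupling. We prove that the commutators themselves, measured in mean square, have two phases. At any finite temperature and sufficiently weak direct coupling, they decay exponentially, uniformly in the length. For any nonzero direct coupling and all sufficiently high temperatures, they spread at a positive speed and, on the infinite chain, never decay. In the bulk of a long chain of $N$ sites they then persist for a time $\exp(N^\alpha)$, for every $\alpha<1$. The direct coupling need not be small in comparison with the noise. The proof combines entropy production estimates for an auxiliary quantum Markov semigroup with a multiscale argument for transition amplitudes.

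## 1. Introduction

Quantum variables admit a classical joint description when they commute. The two-point commutator $[X(t),Y(0)]$ therefore measures how far an open quantum system is from behaving classically over a time $t$. Its decay is a form of decoherence.

For finite-level systems governed by Hudson–Parthasarathy quantum stochastic differential equations (QSDEs) [9], the Heisenberg dynamics are quasilinear and have tractable moments [4, 19]. Vladimirov and Petersen [20] used this structure to quantify decoherence through the decay of the two-point canonical commutation relations (CCRs). They defined a decoherence time from the mean values of the commutators and applied it to two directly coupled systems. They also observed that the second moments can decay more slowly. This distinction matters, because a commutator with a small mean value need not be small.

The present paper asks whether a large interconnection of rapidly relaxing systems actually becomes classical in this sense. We consider a chain of $N$ identical systems with local thermal reservoirs at inverse temperature $\beta$ and a direct coupling of strength $J$. The reservoir couplings are assumed to generate all traceless matrices as a Lie algebra, and the direct coupling to conserve energy. We prove the following.

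- The mean values of the commutators decay at a rate independent of $N$ and $J$.
- For $\beta>0$ and small $|J|$, their mean squares decay exponentially, uniformly in $N$.
- For every $J\ne0$ and all small $\beta\geqslant0$, the mean squares, summed over a block of fixed length, stay bounded away from zero throughout a linear cone. This holds for all large times on the infinite chain, and up to time $\exp(N^\alpha)$, for any $\alpha<1$, in the bulk of a long finite chain.

The last statement, Theorem 7.1, is the main result. It shows that classical behaviour can fail in a one-dimensional system whose invariant state is a product state and whose mean values relax exponentially fast. At $\beta=0$, energy conservation is not needed. The theorem then gives a positive lower bound on the spreading speed for any nontrivial homogeneous nearest-neighbour interaction, however weak the local noise is.

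For discrete-time quantum Markov chains, the loss of dependence on the initial variables is the asymptotic completeness of Kümmerer and Maassen [12], for which criteria were given in [6, 7]. Second moments of commutators for a single weakly coupled system were computed in [17]. The closest work on extended systems is by Weinstein, Kelly, Marino and Altman [21]. They found a transition of the above kind in a random unitary circuit, through a mapping to directed percolation. Zhang and Yu [22] found a related transition in solvable models with random all-to-all interactions. Operator spreading in Hamiltonian chains with classical noise was studied in [10, 16], where the limit of strong noise leads to a classical particle system.

In our setting the interaction is deterministic and of arbitrary strength, and the second moments do not reduce to a classical process. To our knowledge, neither the transition nor the positivity of the spreading speed has been proved for such systems.

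Several tools are adapted from other areas. The use of entropy production to obtain local equilibrium comes from hydrodynamic limits [8, 15]. Our entropy flux estimate is related to the entanglement rate bounds of [18]. The multiscale construction follows ideas from reliable cellular automata [5] and from fault-path expansions for coherent errors [2].

The paper is organised as follows. Section 2 specifies the chain, and Section 3 represents the second moments by an auxiliary semigroup. Section 4 proves the decay results. Sections 5 and 6 treat infinite temperature, and Section 7 extends the conclusion to high temperatures. Section 8 discusses the Pauli matrices, and Section 9 makes concluding remarks.

## 2. A chain of quasilinear quantum stochastic systems

The sites form a finite interval of $\mathbb Z$, and each carries the space $\mathbb C^d$, with $d\geqslant2$. We write $q:=d^2$ and $\operatorname{ad}a:=[a,\cdot]$, and denote the traceless $(d\times d)$-matrices by $\mathfrak{sl}_d$. Subscripts indicate the sites on which an operator acts.

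The model is specified by a Hermitian matrix $E$ and matrices $L_1,\dots,L_r\in\mathfrak{sl}_d$ on one site, and by a Hermitian matrix $h$ on two sites. They satisfy the following conditions.

- **(A1)** The list $L_1,\dots,L_r$ is invariant under taking adjoints and generates $\mathfrak{sl}_d$ as a Lie algebra.
- **(A2)** $h\neq0$, and both partial traces of $h$ vanish.
- **(A3)** $E$ is not scalar, $[E,L_k]=-\omega_kL_k$ with $\omega_k\in\mathbb R$, and $[h,E\otimes I+I\otimes E]=0$.

The Hamiltonian is $H:=\sum_xE_x+J\sum_xh_{x,x+1}$. Each operator $e^{\beta\omega_k/4}L_{k,x}$, with $\beta\geqslant0$, couples the chain to a separate bosonic channel in the vacuum state. The generator is

$$
\mathcal G=\sum_x\mathcal G_x+iJ\sum_x\operatorname{ad}h_{x,x+1},
$$

$$
\mathcal G_x(\xi):=i[E_x,\xi]+\sum_ke^{\beta\omega_k/2}\Big(L_{k,x}^*\xi L_{k,x}-\tfrac12\{L_{k,x}^*L_{k,x},\xi\}\Big).
$$

This is a many-site version of the interconnection in [20, Section 9]. The Heisenberg evolution of a system operator $\xi$ is denoted by $j_t(\xi)$, and the vacuum vector of the Fock space $\mathfrak F$ by $\Omega$.

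Let $\rho_\beta:=e^{-\beta E}/\operatorname{Tr}e^{-\beta E}$. Since $L_k\rho_\beta=e^{-\beta\omega_k}\rho_\beta L_k$, the contributions of $L_k$ and $L_k^*$ to the evolution of $\rho_\beta$ cancel. Hence $\rho_\beta$ is invariant for $\mathcal G_x$. By (A3), the product state $\rho:=\bigotimes_x\rho_\beta$ is invariant for $\mathcal G$. We write $\rho(\xi):=\operatorname{Tr}(\rho\xi)$, and $\mathbf E$ denotes expectation over $\rho$ and the vacuum. At $\beta=0$, the invariance of $\rho$ does not require (A3).

The variables $X_{x,1},\dots,X_{x,q-1}$ at site $x$ form a Hermitian basis of $\mathfrak{sl}_d$, orthonormal for the normalised trace. We study the mean square commutators

$$
K_{xy}(t):=\sum_{j,k}\mathbf E\big([j_t(X_{x,j}),X_{y,k}]^*\,[j_t(X_{x,j}),X_{y,k}]\big).
$$

## 3. Second moments of the two-point CCRs

The system operators, with the inner product $\langle\xi,\eta\rangle:=\rho(\xi^*\eta)$, form a Hilbert space $\mathfrak K$. It is a tensor product of $q$-dimensional spaces, one for each site. We write $\dagger$ for adjoints on $\mathfrak K$ and $1$ for its identity operator.

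A site is *vacant* in the vector $I$ and *occupied* on its orthogonal complement. Let $n_x$ be the projection onto this complement at site $x$, and put

$$
\Pi_B:=\prod_{x\in B}(1-n_x).
$$

Define $V_t:\mathfrak K\to\mathfrak K\otimes\mathfrak F$ by $V_t\xi:=j_t(\xi)\Omega$. This means that $\sum a_i\otimes F_i=j_t(\xi)$ is sent to $\sum a_i\otimes F_i\Omega$. For operators $Z$ on $\mathfrak K$, let $\mathcal T_t(Z):=V_t^\dagger(Z\otimes1)V_t$. The next lemma is a coordinate-free form of the second moment equation of [20, Section 4], and a continuous-time counterpart of the extended transition operator of [6, 7].

**Lemma 3.1.** *We have $\mathcal T_t=e^{t\mathcal L}$, where*

$$
\mathcal L=\sum_x\mathcal L_x+\sum_xi[\mathcal H_x,\cdot],\qquad
\mathcal L_x(Z):=\mathcal G_x^\dagger Z+Z\mathcal G_x+\sum_k\delta_{k,x}^\dagger Z\delta_{k,x},
$$

*with $\mathcal H_x:=J\operatorname{ad}h_{x,x+1}$ and $\delta_{k,x}:=e^{\beta\omega_k/4}\operatorname{ad}L_{k,x}$. Each $\mathcal L_x$ is a Lindblad generator. Each $\mathcal H_x$ is self-adjoint and annihilates the vacant vector on the sites $x,x+1$.*

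*Proof.* On the vacuum, the QSDE reads

$$
d\,j_t(\xi)\Omega=j_t(\mathcal G\xi)\Omega\,dt+i\sum_{k,x}j_t(\delta_{k,x}\xi)\,dA_{k,x}^\dagger\Omega,
$$

where $A_{k,x}^\dagger$ are the creation processes. The quantum Ito formula gives $\mathcal L(Z)=\mathcal G^\dagger Z+Z\mathcal G+\sum\delta_{k,x}^\dagger Z\delta_{k,x}$. The operator $\mathcal H_x$ is self-adjoint because $h$ commutes with $\rho_\beta\otimes\rho_\beta$, and $[h,I\otimes I]=0$. Finally, applying $\rho$ to

$$
\mathcal G_x(\xi^*\eta)=\mathcal G_x(\xi)^*\eta+\xi^*\mathcal G_x(\eta)+\sum_k(\delta_{k,x}\xi)^*\delta_{k,x}\eta
$$

gives $\mathcal L_x(1)=0$. ∎

Thus $V_t$ is an isometry. With $\xi_j:=X_{x,j}-\rho(X_{x,j})I$, we have

$$
K_{xy}(t)=\sum_j\langle\xi_j,\mathcal T_t(M_y)\xi_j\rangle,\qquad
M_y:=\sum_k(\operatorname{ad}X_{y,k})^\dagger\operatorname{ad}X_{y,k}.\tag{3.1}
$$

On its site, $M_y$ has kernel $\mathbb CI$, so it lies between two positive multiples of $n_y$. At $\beta=0$ it equals $2qn_y$.

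We use the following form of the Lieb–Robinson bound for Lindblad generators [3, 14]. Suppose $Z$ acts on a set $S$ of sites, and $\mathcal T_t'$ is obtained by deleting any terms of $\mathcal L$ at distance at least $r$ from $S$. Then

$$
\|\mathcal T_t(Z)-\mathcal T_t'(Z)\|\leqslant C|S|\,\|Z\|\,e^{vt-r}.\tag{3.2}
$$

The constants $C$ and $v$ depend only on a bound for the local terms, so they can be taken uniform in $0\leqslant\beta\leqslant1$. We take $v$ to be an integer. By (3.2), $K_{xy}(t)$ has a limit as the chain increases to $\mathbb Z$. This limit defines it for the infinite chain.

In what follows, $c$ and $C$ denote positive constants which depend on the parameters of the model but not on the length of the chain.

## 4. Exponential decay in two-point CCRs

**Theorem 4.1.** *Suppose (A1)–(A3) hold.*

*(a) For every $\beta\geqslant0$ there is $\gamma>0$, independent of $J$ and of the chain, such that all Hermitian system operators $\xi,\eta$ satisfy*

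$$
|\mathbf E[j_t(\xi),\eta]|\leqslant2e^{-\gamma t}\|\xi\|\,\|\eta\|.
$$

*(b) If $\beta>0$, then on each finite chain and for each $J$, $K_{xy}(t)\to0$ exponentially fast.*

*(c) For every $\beta>0$ there are $J_0,c,C>0$ such that $\sum_yK_{xy}(t)\leqslant Ce^{-ct}$ for all $|J|\leqslant J_0$, all chains and all $x$.*

*Proof.* (a) By (A1), $\sum_k\delta_{k,x}^\dagger\delta_{k,x}\succcurlyeq2\gamma n_x$ for some $\gamma>0$. Lemma 3.1 gives $\mathcal G+\mathcal G^\dagger\preccurlyeq-2\gamma\sum_xn_x$. Hence $e^{t\mathcal G}$ has norm at most $e^{-\gamma t}$ on the invariant subspace $I^\perp$ of $\mathfrak K$. The claim follows from $\mathbf E[j_t(\xi),\eta]=\rho([e^{t\mathcal G}\xi,\eta])$ and the Cauchy–Schwarz inequality.

(b) We use the standard invariant subspace argument for dark states; cf. [11]. Let $Z_0$ be the projection onto $I^\perp$ and $Z_t:=\mathcal T_t(Z_0)$. Since $0\preccurlyeq Z_t\preccurlyeq1$ and $Z_tI=0$, we have $Z_t\preccurlyeq Z_0$. Therefore $Z_t$ decreases to a limit $Z$ with $\mathcal L(Z)=0$.

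Suppose $Z\ne0$, and put $Y:=\|Z\|1-Z\succcurlyeq0$. For $\xi\in\ker Y$,

$$
0=\langle\xi,\mathcal L(Y)\xi\rangle=\sum_{k,x}\langle\delta_{k,x}\xi,Y\delta_{k,x}\xi\rangle .
$$

So $\ker Y$ is invariant under $\operatorname{ad}\mathfrak{sl}_d$ at every site. For this action, $\mathfrak K$ is the sum of the pairwise inequivalent irreducible modules $\mathfrak{sl}_d^{\otimes B}$, over all sets $B$ of sites. The subspace $\ker Y$ must contain one of them. It is also orthogonal to $I$, so $\rho$ vanishes on it. This is impossible, because $\rho_\beta$ does not vanish on $\mathfrak{sl}_d$.

Hence $Z=0$, and $Z_t\preccurlyeq Z_0/2$ for some $t$. Iteration and (3.1) give the result.

(c) By (b) for a single site, $Y_x:=\int_0^\infty e^{t\mathcal L_x}(n_x)\,dt$ converges. It satisfies $cn_x\preccurlyeq Y_x\preccurlyeq Cn_x$ and $\mathcal L_x(Y_x)=-n_x$. The self-adjoint operator $i[\mathcal H_x,Y_x+Y_{x+1}]$ annihilates the vacant vector on its two sites, so it is at most $C|J|(n_x+n_{x+1})$. For small $|J|$ we obtain $\mathcal L(\sum_xY_x)\preccurlyeq-c\sum_xY_x$, and (3.1) completes the proof. ∎

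The rest of the paper shows that the decay in (b) is not uniform in the length of the chain at high temperature.

## 5. Entropy production at infinite temperature

Throughout Sections 5 and 6, $\beta=0$, $J\neq0$, and only (A1) and (A2) are assumed. In this case

$$
\mathcal L_x=i[\operatorname{ad}E_x,\cdot]-\tfrac12\sum_\delta[\delta,[\delta,\cdot]],
$$

where $\delta$ runs over the self-adjoint operators $\operatorname{ad}\operatorname{Re}L_{k,x}$ and $\operatorname{ad}\operatorname{Im}L_{k,x}$.

The maps $\xi\mapsto g_x\xi g_x^*$, with $g\in SU(d)$, are unitary on $\mathfrak K$. We call them *rotations* at $x$, and denote by $\mathsf R_x$ the Haar average of conjugation by them. The vacant and occupied subspaces carry inequivalent irreducible representations. Therefore $\mathsf R_x$ sends any operator at site $x$ to a function of $n_x$. By (A1) and (A2),

$$
\mathsf R_x\mathcal L_x=\mathcal L_x\mathsf R_x=0,\qquad \mathsf R_x(\mathcal H_x)=\mathsf R_{x+1}(\mathcal H_x)=0.\tag{5.1}
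$$

Let $\sigma_t$ be a density matrix on $\mathfrak K$ evolving under the dual generator $\mathcal L_*$, and put $\langle Z\rangle_t:=\operatorname{Tr}(\sigma_tZ)$. For an interval $B$, let $B^{+r}$ be its enlargement by $r$ sites on each side.

**Lemma 5.1.** *If $\langle\Pi_B\rangle_0=0$ and $B^{+r}$ lies in the chain, then $\langle\Pi_{B^{+r}}\rangle_t\leqslant e^{vt-r}$, after increasing $v$ if necessary.*

*Proof.* Only the two bonds leaving $B^{+k}$ contribute to $\mathcal L(\Pi_{B^{+k}})$. Hence $\mathcal L(\Pi_{B^{+k}})\preccurlyeq C\Pi_{B^{+(k-1)}}$ for $k\geqslant1$. Repeated integration gives the bound $(Ct)^r/r!\leqslant e^{eCt-r}$. ∎

Let $\sigma_B$ be the marginal of $\sigma_t$ on $B$, and let $S_B$ be its von Neumann entropy. For $x\in B$, define

$$
D_x(B):=\|(\mathrm{id}-\mathsf R_x)\sqrt{\sigma_B}\|_2^2,\qquad \varepsilon_x:=\|\sigma_t-\mathsf R_x\sigma_t\|_1,
$$

using the Hilbert–Schmidt and trace norms. The quantity $D_x(B)$ is the average of $1-\operatorname{Tr}\big(\sqrt{\sigma_B}\sqrt{U\sigma_BU^\dagger}\big)$ over the rotations $U$ at $x$. Since $\operatorname{Tr}(\sqrt\sigma\sqrt{\sigma'})$ does not decrease under partial traces, by Lieb's concavity theorem [13], $D_x(B)$ is nondecreasing in $B$.

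**Lemma 5.2.** *For every interval $B=[a,b]$, the following inequality holds after integration over time:*

$$
\dot S_B\geqslant c\sum_{x\in B}D_x(B)-C\big(\sqrt{\varepsilon_{a-1}}+\sqrt{\varepsilon_{b+1}}\big).\tag{5.2}
$$

*Terms referring to sites outside the chain are omitted.*

*Proof.* By continuity, we may assume that $\sigma_0$, and hence $\sigma_t$, is positive definite. Work in an eigenbasis of $\sigma_B$, with eigenvalues $p_i$. Hamiltonian terms inside $B$ do not change $S_B$. The noise at $x\in B$ contributes

$$
\tfrac12\sum_\delta\sum_{i,j}|\delta_{ij}|^2(p_i-p_j)\ln\frac{p_i}{p_j}\geqslant2\sum_\delta\|[\delta,\sqrt{\sigma_B}]\|_2^2\geqslant cD_x(B).
$$

The last inequality holds because, by (A1), the common kernel of the maps $[\delta,\cdot]$ is the range of $\mathsf R_x$.

By (5.1), $\mathcal H_b$ is a finite sum of products $A_b\otimes A'_{b+1}$ of self-adjoint operators with $\mathsf R_{b+1}(A')=0$. Such a product contributes a term of modulus $|\operatorname{Tr}(Y[\ln\sigma_B,A])|$, where $Y:=\operatorname{Tr}_{b+1}(A'\sigma_{[a,b+1]})$. We have $\|Y\|_1\leqslant C\varepsilon_{b+1}$ and $-C\sigma_B\preccurlyeq Y\preccurlyeq C\sigma_B$. Thus $Y=\sqrt{\sigma_B}\,y\sqrt{\sigma_B}$, with $y$ self-adjoint and $\|y\|\leqslant C$. By the Cauchy–Schwarz inequality, the square of this term is at most

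$$
\Big(\sum_{i,j}|y_{ij}|^2\sqrt{p_ip_j}\Big)\Big(\sum_{i,j}|A_{ij}|^2\sqrt{p_ip_j}\,\ln^2\frac{p_i}{p_j}\Big).
$$

The first factor equals $\operatorname{Tr}(yY)\leqslant C\varepsilon_{b+1}$. The second is bounded, because $\sqrt{pp'}\ln^2(p/p')\leqslant C(p+p')$. The left boundary is treated in the same way. ∎

We now introduce a large scale $T$. Until the end of Section 6, the chain is $[-\kappa T,\kappa T]\cap\mathbb Z$, with $\kappa:=v+4$, and $0\leqslant t\leqslant T$. The initial density matrix is arbitrary and may depend on $T$.

Put $w:=\lceil\sqrt T\rceil$, and let $D_x$ stand for $D_x(B)$ with $B$ the part of $[x-2w,x+2w]$ in the chain. The total entropy is $O(T)$, and $\varepsilon_x\leqslant4\sqrt{D_x(B)}$ when $B$ is the whole chain. Applying Lemma 5.2 to the whole chain therefore gives

$$
\int_0^T\sum_x(D_x+\varepsilon_x^2)\,dt\leqslant CT.\tag{5.3}
$$

A *gap* is a run of $w$ vacant sites, and a *front* is an occupied site adjacent to a gap. Define

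$$
F_{x,k}:=n_x\Pi_{[x+1,x+k]},\qquad F'_{x,k}:=\Pi_{[x-k,x-1]}n_x.
$$

The next lemma shows that every front produces entropy at a positive rate.

**Lemma 5.3.** *For $1\leqslant k\leqslant w$,*

$$
\int_0^T\sum_x\langle F_{x,k}+F'_{x,k}\rangle_t\,dt\leqslant C(2^{-k/3}T^2+T).\tag{5.4}
$$

*Moreover, let $\chi\geqslant0$ be Lipschitz with compact support in $(-\kappa,\kappa)\times(0,1)$. Then, with $C$ independent of $\chi$,*

$$
\int_0^T\sum_x\chi\big(\tfrac xT,\tfrac tT\big)\big(\langle F_{x,w}+F'_{x,w}\rangle_t-CD_x\big)\,dt\leqslant O(1).\tag{5.5}
$$

*Proof.* It suffices to treat $F$, since $F'$ is its mirror image. Let $4\leqslant k\leqslant w$ and $S:=[x-1,x+2]$, and put

$$
g:=i[\mathcal H_x,1-n_{x+1}]\,\Pi_{[x+2,x+k]},\qquad Q:=(1-\Pi_S)\Pi_{[x+3,x+k-1]}.
$$

The only terms of $\mathcal L$ which contribute to $\mathcal L(g)$ are $\mathcal L_x$, $\mathcal L_{x+1}$ and the bonds $\mathcal H_{x-1},\mathcal H_x,\mathcal H_{x+1},\mathcal H_{x+k}$. The operators in these terms commute with $Q$, and $g=QgQ$. Hence $\mathcal L(g)=Q\mathcal L(g)Q$. Also,

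$$
Q\preccurlyeq\sum_{y\in S}F_{y,k-3}.
$$

Let $\mathsf R_S:=\prod_{y\in S}\mathsf R_y$. By (5.1), it annihilates the two on-site terms. The terms with $\mathcal H_{x-1}$, $\mathcal H_{x+1}$ and $\mathcal H_{x+k}$ are annihilated by $\mathsf R_{x-1}$, $\mathsf R_{x+2}$ and $\mathsf R_x$, respectively.

For the remaining term, let $P_{ab}$ be the projection onto $n_x=a$, $n_{x+1}=b$. By (A2), $\mathcal H_x$ maps the ranges of $P_{10}$ and $P_{01}$ into that of $P_{11}$, and $\mathcal H_xP_{10}\neq0$. Taking normalised traces over the four blocks gives

$$
-\mathsf R_x\mathsf R_{x+1}[\mathcal H_x,[\mathcal H_x,1-n_{x+1}]]=r_0\Big(-P_{10}+\frac{P_{11}}{q-1}\Big),\qquad r_0:=\frac{2\|\mathcal H_xP_{10}\|_2^2}{q-1}>0,
$$

where the norm is computed on two sites. These are the rates of the Fredrickson–Andersen model found at strong noise in [16]. Since $q\geqslant4$,

$$
\mathsf R_S\mathcal L(g)\preccurlyeq r_0\big(-F_{x,k}+\tfrac13F_{x+1,k-3}\big).
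$$

We next bound the error made by averaging. Let $B:=[x-1,x+k+1]$ and $\psi:=\sqrt{\sigma_B}$. Let $\psi':=U\psi U^\dagger$ for a product $U$ of rotations in $S$. Then $\|Q\psi\|_2^2=\|Q\psi'\|_2^2=\langle Q\rangle_t$ and $\|\psi-\psi'\|_2\leqslant2\sum_{y\in S}\sqrt{D_y}$. Consequently,

$$
|\langle\mathcal L(g)-\mathsf R_S\mathcal L(g)\rangle_t|\leqslant C\sqrt{\langle Q\rangle_t}\sum_{y\in S}\sqrt{D_y}\leqslant\frac{r_0}{24}\langle Q\rangle_t+C\sum_{y\in S}D_y.
$$

Combining these estimates gives

$$
\langle F_{x,k}\rangle_t\leqslant\tfrac13\langle F_{x+1,k-3}\rangle_t+\sum_{y\in S}\Big(\tfrac1{24}\langle F_{y,k-3}\rangle_t+CD_y\Big)-\frac1{r_0}\frac d{dt}\langle g\rangle_t.\tag{5.6}
$$

Let $f_k:=\int_0^T\sum_x\langle F_{x,k}\rangle_t\,dt$. Sum and integrate (5.6). The ends of the chain and of the time interval contribute $O(T)$. By (5.3), $f_k\leqslant f_{k-3}/2+CT$. Since $f_1,f_2,f_3\leqslant CT^2$, this proves (5.4).

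For (5.5), repeat the summation with the weight $\chi$, for $k\geqslant w/2$. Shifting $x$ by at most two sites, and integrating by parts in time, produce factors $O(1/T)$. Since $|\langle g\rangle_t|\leqslant C\langle Q\rangle_t$, the resulting errors are $O(1)$ by (5.3) and (5.4). The weighted sums thus obey a recursion with the same factor $1/2$. Iterating it from $k=w$ down to $w/2$ gives (5.5). ∎

The entropy of a long interval is determined by the quantities

$$
u_x(t):=1-\langle\Pi_{[x+1,x+w]}\rangle_t,
$$

which we set to zero for the last $w$ sites.

**Lemma 5.4.** *With the maximum taken over all intervals $B$,*

$$
\int_0^T\max_B\Big|S_B(t)-\ln q\sum_{x\in B}u_x(t)\Big|\,dt=o(T^2).
$$

*Proof.* Call a superoperator $\mathcal S$ on finitely many sites *negligible* if its translates $\mathcal S_x$ satisfy

$$
\int_0^T\sum_x\|\mathcal S_x\sigma_t\|_1\,dt=o(T^2).
$$

The negligible superoperators form a left ideal among the local ones. By (5.3), this ideal contains $\mathrm{id}-\mathsf R_x$. It therefore contains every superoperator at $x$ which vanishes on the range of $\mathsf R_x$, including $(\mathcal L_x)_*$.

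If $\mathcal S$ is negligible, then so is the local superoperator $\mathcal S':=[\mathcal S,\mathcal L_*]$. Indeed,

$$
\mathcal S\sigma_{t+\tau}-e^{\tau\mathcal L_*}\mathcal S\sigma_t=\int_0^\tau e^{(\tau-s)\mathcal L_*}\mathcal S'\sigma_{t+s}\,ds .
$$

The same identity for $\mathcal S'$ shows that the integrand differs from $\mathcal S'\sigma_{t+\tau}$ by $O(\tau)$ in trace norm. Hence

$$
\|\mathcal S'\sigma_{t+\tau}\|_1\leqslant\tau^{-1}\big(\|\mathcal S\sigma_{t+\tau}\|_1+\|\mathcal S\sigma_t\|_1\big)+O(\tau).
$$

The claim follows by averaging over space and time, letting $T\to\infty$, and then letting $\tau\to0$.

The local system operators $a$ for which $[\operatorname{ad}a,\cdot]$ is negligible form a Lie algebra. It contains all one-site operators $a_x$. By the preceding paragraph it contains $[a_x,H]$, and hence $[b_{x+1},[a_x,h_{x,x+1}]]$. For suitable $a$ and $b$, this is a nonzero element of $\mathfrak{sl}_d\otimes\mathfrak{sl}_d$. The module $\mathfrak{sl}_{d^k}\otimes\mathfrak{sl}_d$ is irreducible under $\mathfrak{sl}_{d^k}\oplus\mathfrak{sl}_d$. Induction on $k$ therefore shows that the Lie algebra contains all local operators.

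Fix $\ell$. For a cell $\Gamma$ of $\ell$ consecutive sites, let $\widehat{\mathsf R}_\Gamma$ be the average over the rotations by $SU(d^\ell)$. The map $\mathrm{id}-\widehat{\mathsf R}_\Gamma$ is a polynomial without constant term in the Casimir operator, so it is negligible. By Schur's lemma,

$$
\widehat{\mathsf R}_\Gamma\sigma_t=\Pi_\Gamma\otimes\sigma^{(0)}+\frac{1-\Pi_\Gamma}{q^\ell-1}\otimes\sigma^{(1)},\qquad \operatorname{Tr}\sigma^{(1)}=p_\Gamma:=1-\langle\Pi_\Gamma\rangle_t .
$$

In this state, the conditional entropy of $\Gamma$ given any other sites is at least $p_\Gamma\ln(q^\ell-1)$. By the Alicki–Fannes theorem [1], conditional entropy is continuous in trace norm, with a modulus depending only on $q^\ell$. The same lower bound thus holds for $\sigma_t$, up to an error whose space-time average tends to zero. On the other hand, $S_\Gamma\leqslant\ln2+p_\Gamma\,\ell\ln q$.

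Divide $B$ into cells. Use the chain rule for a lower bound on $S_B$ and subadditivity for an upper bound, and average over the $\ell$ positions of the division. This compares $S_B$ with $\ln q\sum_{x\in B}p_{[x+1,x+\ell]}$, uniformly in $B$, with an integrated error at most $CT^2/\ell+o(T^2)$. Finally,

$$
\Pi_{[x+1,x+\ell]}-\Pi_{[x+1,x+w]}=\sum_{k=\ell}^{w-1}F'_{x+k+1,k}.
$$

By (5.4), replacing $p_{[x+1,x+\ell]}$ with $u_x$ costs at most $C(2^{-\ell/3}T^2+wT)$. Let $T\to\infty$ and then $\ell\to\infty$. ∎

## 6. Propagation of noncommutativity at infinite temperature

We pass to the variables $z:=x/T$ and $s:=t/T$. Every sequence $T\to\infty$ has a subsequence along which two limits exist on $(-\kappa,\kappa)\times(0,1)$:

- the functions $u_x(t)$ converge weakly to a function $u(z,s)$ with values in $[0,1]$;
- the measures $\mu_T:=\sum_x\langle F_{x,w}+F'_{x,w}\rangle_{sT}\,\delta_{x/T}(dz)\,ds$ converge vaguely to a measure $\mu$.

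The masses of $\mu_T$ are bounded by (5.4).

**Lemma 6.1.** *There is $c_1\in(0,1]$, depending only on the model, such that every such limit satisfies*

$$
\partial_su\geqslant c_1\mu\geqslant c_1|\partial_zu|\tag{6.1}
$$

*in the sense of distributions.*

*Proof.* The second inequality follows from

$$
\Pi_{[x+1,x+w]}-\Pi_{[x,x+w-1]}=F_{x,w}-F'_{x+w,w}.
$$

For the first, take $\chi(z,s):=(\eta-|z-z_0|)_+\phi(s)$, supported in the rectangle, with $\phi\geqslant0$ smooth. Apply (5.2) to $B=[(z_0-r)T,(z_0+r)T]$. Multiply by $\phi(t/T)/T$, and integrate over $t$ and over $0\leqslant r\leqslant\eta$.

By Lemma 5.4, the left side tends to $-\ln q\iint u\,\partial_s\chi$. The boundary terms tend to zero by (5.3). Since $D_x(B)\geqslant D_x$ at distance more than $2w$ from the ends of $B$, (5.3) and (5.5) bound the production term below by $c\int\chi\,d\mu-o(1)$.

Piecewise linear interpolation in $z$ extends the resulting inequality to all smooth nonnegative test functions. ∎

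It follows that $u$ is nondecreasing along every direction $(a,1)$ with $|a|\leqslant c_1$.

Fix $\theta'>0$. A *target* is an interval $B'\subset[-c_1T/4,c_1T/4]$ with $|B'|\geqslant\theta'T$. The next two lemmas are proved for arbitrary sequences of initial states, so their conclusions are uniform in those states.

**Lemma 6.2.** *Let $-c_1/8\leqslant a<b\leqslant c_1/8$. Suppose $\sigma_0$ is supported on the subspace where $[aT,bT]$ contains no gap. Then $\langle\Pi_{B'}\rangle_t\to0$ as $T\to\infty$, uniformly over targets and over $3T/4\leqslant t\leqslant T$.*

*Proof.* Let $[x+1,x+w]\subset[aT,bT]$ and $t=sT$, with $s>0$. By Lemma 5.1, the enlargement of this interval by $(v+1)t$ sites contains an occupied site at time $t$, with probability tending to one. If the interval itself is then vacant, the enlargement contains a front. Thus

$$
1-u_x(t)\leqslant\sum_{|y-x|\leqslant(v+2)t}\langle F_{y,w}+F'_{y,w}\rangle_t+o(1),
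$$

uniformly for $s$ bounded away from zero. Summing over $x$ and using the bounded mass of $\mu_T$ gives

$$
\int_0^1\frac{ds}s\int_a^b(1-u(z,s))\,dz<\infty .
$$

By (6.1), the inner integral is nonincreasing in $s$. It must therefore vanish for almost all $s>0$. Using (6.1) again, $u=1$ almost everywhere in the region $a-c_1s<z<b+c_1s$. This region contains $[-c_1/3,c_1/3]\times[1/2,3/4]$.

By (5.3), we can choose $B=[-k,k]$, with $c_1T/4\leqslant k\leqslant c_1T/3$, so that the boundary terms in (5.2) have time integral $o(T)$. By Lemma 5.4, $S_B=|B|\ln q-o(T)$ at some time in $[T/2,3T/4]$. By (5.2), this remains true at all later times up to $T$.

The difference $|B|\ln q-S_B$ is the relative entropy of $\sigma_B$ with respect to the maximally mixed state. Monotonicity under the measurement of $\Pi_{B'}$ bounds it below by $\langle\Pi_{B'}\rangle_t|B'|\ln q-\ln2$. The result follows. ∎

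The next lemma shows that a single occupied site creates a long interval without gaps with positive probability. Put $b_0:=2v+3$.

**Lemma 6.3.** *There are $c_0>0$ and an integer $M$ with the following property. Let $\theta>0$ and $a:=b_0\theta\leqslant c_1/8$. Divide $[-aT,aT]$ into $M$ equal intervals, and let $W$ be the projection onto the event that at least one of them contains no gap. If $\langle\Pi_{[-\theta T,\theta T]}\rangle_0=0$ and $T$ is large, then $\langle W\rangle_t\geqslant c_0$ for some $t\leqslant2\theta T$.*

*Proof.* Suppose that, along a subsequence, $\langle W\rangle_t<c_0$ for all $t\leqslant2\theta T$. By Lemma 5.1,

$$
\langle\Pi_{[-aT,aT]}\rangle_t\to0,\qquad\text{uniformly in }t\leqslant2\theta T.\tag{6.2}
$$

An interval which contains both a gap and an occupied site contains a front. Hence $\mu([-a,a]\times(0,\theta])\geqslant(1-c_0)\theta$. By (6.1),

$$
\int_\theta^{2\theta}\!\!\int_{-a}^au\,dz\,ds\geqslant c_1(1-c_0)\theta^2,\qquad \mu([-a,a]\times[\theta,2\theta])\leqslant\frac{2a}{c_1}.
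$$

Outside the event $W$, each of the $M$ intervals which contains an occupied site also contains a front. Therefore

$$
\int_\theta^{2\theta}\!\!\int_{-a}^au\,dz\,ds\leqslant2a\theta c_0+\frac{2a}M\,\mu([-a,a]\times[\theta,2\theta]).
$$

Together these give $c_1(1-c_0)\leqslant2b_0c_0+4b_0^2/(Mc_1)$. This is false if $c_0$ is small and $M$ is large. ∎

**Theorem 6.4.** *Let $\beta=0$ and $J\ne0$, and suppose (A1) and (A2) hold. For every $\epsilon>0$ there is $\theta\in(0,c_1/8]$, independent of $\theta'$, such that for all large $T$, all targets $B'$ and all initial states,*

$$
\langle\Pi_{[-\theta T,\theta T]}\rangle_0=0\quad\Longrightarrow\quad\langle\Pi_{B'}\rangle_T\leqslant\epsilon .
$$

*Proof.* Take the supremum of $\langle\Pi_{B'}\rangle_t$ over all targets, all $t\in[(1-\theta)T,T]$ and all initial states with $\langle\Pi_{[-\theta T,\theta T]}\rangle_0=0$. Let $p(\theta)$ be its upper limit as $T\to\infty$. We claim that

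$$
p(\theta)\leqslant(1-c_0)\,p(b_0\theta)\qquad\text{if }a:=b_0\theta\leqslant c_1/8.\tag{6.3}
$$

Choose $t'\leqslant2\theta T$ by Lemma 6.3, and put $Z:=\mathcal T_{t-t'}(\Pi_{B'})$. Decompose the identity into orthogonal projections,

$$
1=W_1+\dots+W_M+\Pi_{[-aT,aT]}+P,
$$

where $W_m$ is the event that the $m$th interval is the first one without a gap. For any orthogonal decomposition $1=\sum_iP_i$, the triangle inequality gives

$$
\sqrt{\langle Z\rangle_{t'}}=\|\sqrt Z\sqrt{\sigma_{t'}}\|_2\leqslant\sum_i\|\sqrt ZP_i\|\sqrt{\langle P_i\rangle_{t'}} .
$$

We have $t-t'\geqslant(1-a)T\geqslant3T/4$. The terms with $W_m$ tend to zero by Lemma 6.2, and the next term does so by (6.2). In the last term, $\langle P\rangle_{t'}\leqslant1-c_0$, and the upper limit of $\|\sqrt ZP\|^2$ is at most $p(a)$. This proves (6.3).

Since $p\leqslant1$, iteration of (6.3) shows that $p(\theta)\to0$ as $\theta\to0$, uniformly in $\theta'$. ∎

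## 7. Persistence of two-point CCRs at high temperature

For $\beta>0$, the reservoirs can make an isolated occupied site vacant. By Theorem 4.1(b), they eventually empty every finite chain. The main theorem shows that, at high temperature, the propagation established above outweighs this loss.

**Theorem 7.1.** *Suppose (A1)–(A3) hold and $J\ne0$. There are $\beta_0,c_*,t_0>0$ and an integer $\ell$ such that, for each $\alpha\in(0,1)$, there is $R_0$ with the following property. If $0\leqslant\beta\leqslant\beta_0$ and the sites $x,y$ are at distance at least $R\geqslant R_0$ from both ends of the chain, then*

$$
\sum_{y'=y}^{y+\ell-1}K_{xy'}(t)\geqslant1\qquad\text{whenever}\quad t_0\leqslant t\leqslant\exp(R^\alpha),\quad|x-y|\leqslant c_*t.\tag{7.1}
$$

*On the infinite chain, the inequality holds for all $t\geqslant t_0$ and $|x-y|\leqslant c_*t$. For $\beta=0$, condition (A3) is not needed.*

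*Proof.* For projections $P,P'$ on $\mathfrak K$, define the failure amplitude

$$
\mathsf a_t(P,P'):=\|(1-P')V_tP\|=\|P\,\mathcal T_t(1-P')\,P\|^{1/2}.
$$

By the semigroup property, it can be computed from successive isometries for shorter times, each with its own copy of $\mathfrak F$. In particular,

$$
\mathsf a_{t+t'}(P,P'')\leqslant\mathsf a_t(P,P')+\mathsf a_{t'}(P',P'').\tag{7.2}
$$

*Step 1: the scales.* Put $s_0:=c_1/8$, $b_1:=4v+10$ and $A:=\lceil12b_1/s_0\rceil$. For $k\geqslant0$, define

$$
m_k:=2^{k+2},\qquad\nu_k:=A(k+1)^2m_k,\qquad T_{k+1}:=\nu_kT_k,\qquad\Delta_k:=b_1T_k,
$$

$$
s_{k+1}:=s_k-\frac{s_0}{4(k+1)^2},\qquad\lambda_{k+1}:=\tfrac12m_k\lambda_k,\qquad\epsilon_k:=e^{-\lambda_k}.
$$

Choose $\lambda_0$ so large that

$$
32\nu_k\leqslant\epsilon_k^{-1/2}\ \text{ for all }k,\qquad12\sum_k\nu_k^2\epsilon_k+\sqrt{\epsilon_0}\leqslant\tfrac12.\tag{7.3}
$$

The integer $T_0\geqslant\max(A,4\lambda_0)$ will be taken large. The definitions then give

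$$
s_k\geqslant\frac{s_0}2,\qquad m_k\lambda_k\leqslant T_k,\qquad\nu_k\leqslant m_k\Delta_k,\qquad3m_k\Delta_k\leqslant(s_k-s_{k+1})T_{k+1}.\tag{7.4}
$$

We construct projections $G_k(x)$ which are functions of the $n_{x'}$ with $x\leqslant x'<x+T_k$. They will satisfy

$$
\mathsf a_t(G_k(x),G_k(y))\leqslant\epsilon_k\qquad\text{for}\quad T_k\leqslant t\leqslant2T_k,\quad|x-y|\leqslant s_kT_k,\tag{7.5}
$$

whenever $x$ is at distance at least $2\kappa T_k$ from the ends of the chain.

*Step 2: the first scale.* Take $\theta$ from Theorem 6.4 with $\epsilon=\epsilon_0^2/4$. Put

$$
\ell:=\lfloor\theta T_0\rfloor,\qquad G_0(x):=1-\Pi_{[x,x+\ell-1]}.
$$

Apply Theorem 6.4 with $T=t$ and $\theta'=\theta/3$, with the origin placed at $x$. Together with (3.2), it shows that for large $T_0$ and $\beta=0$, the squared amplitude in (7.5) is at most $\epsilon_0^2/2$ on the chain $[x-2\kappa T_0,x+2\kappa T_0]$.

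Fix such a $T_0$. On this finite chain, the amplitude is continuous in $(\beta,t)$. Its square is therefore at most $3\epsilon_0^2/4$ for all $\beta$ up to some $\beta_0\in(0,1]$. As $T_0$ was taken large, (3.2) extends the bound $\epsilon_0^2$ to all longer chains. This proves (7.5) for $k=0$. We decrease $\beta_0$, if necessary, so that $M_y\succcurlyeq qn_y$ and $\langle\xi_j,\xi_j\rangle\geqslant1/2$ in (3.1).

*Step 3: simultaneous failures.* Assume (7.5) at level $k$. Consider $j\leqslant m_k$ pairs $(x_i,y_i)$ to which it applies, with the $y_i$ at mutual distances at least $\Delta_k$. We claim that

$$
\Big\|\prod_i(1-G_k(y_i))\;V_t\prod_iG_k(x_i)\Big\|\leqslant(2\epsilon_k)^j.\tag{7.6}
$$

Enlarge each interval $[y_i,y_i+T_k)$ by $(2v+4)T_k$ sites on both sides. The enlarged intervals are disjoint, and they contain the supports of the corresponding $G_k(x_i)$. When $\mathcal L$ is restricted to them, the evolution factorises. By (3.2) and (7.4), for large $T_0$ the error per interval is at most

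$$
CT_ke^{-4T_k}\leqslant e^{-2T_k}\leqslant\epsilon_k^{2m_k}.
$$

The square of the norm in (7.6) is thus at most $(2\epsilon_k^2)^j+j\epsilon_k^{2m_k}\leqslant(4\epsilon_k^2)^j$.

*Step 4: the induction.* Write $m,\nu,\Delta$ for $m_k,\nu_k,\Delta_k$. Let $G_{k+1}(x)$ be the event that at least $m$ of the $2m-1$ events

$$
G_k(x+i\Delta),\qquad0\leqslant i\leqslant2m-2,
$$

occur. Its complement is the event that at least $m$ of them fail. Each of the projections $G_{k+1}(x)$ and $1-G_{k+1}(y)$ is a sum of at most $4^m$ configurations of these events.

Fix an initial and a final configuration. Select $m$ successful positions $x_1<\dots<x_m$ in the first and $m$ failed positions $y_1<\dots<y_m$ in the second. Divide $t\in[T_{k+1},2T_{k+1}]$ into $\nu$ equal steps, and define the paths

$$
x_i(\tau):=\lfloor x_i+\tau(y_i-x_i)/\nu\rfloor,\qquad\tau=0,\dots,\nu .
$$

They stay at mutual distances at least $\Delta$. They also stay within $2T_{k+1}$ of $x$, and hence at least $2\kappa T_k$ from the ends. By (7.4), each step has length at most

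$$
\frac{s_{k+1}T_{k+1}+2m\Delta}\nu+1\leqslant s_kT_k.
$$

The amplitude between the two configurations is at most the norm of $\prod_i(1-G_k(y_i))\,V_t\prod_iG_k(x_i)$. After every intermediate step, insert the identity $G_k(x_i(\tau))+(1-G_k(x_i(\tau)))$ for each $i$. Group the terms according to the first step $\tau_i$ at which path $i$ fails. Within a group, the insertions on path $i$ after $\tau_i$ sum to the identity.

Each of the $\nu^m$ groups is a product of isometries and projections, and the projections at any one time commute. At step $\tau$, the product contains a factor of the form (7.6) for the paths with $\tau_i=\tau$. Its norm is therefore at most $(2\epsilon_k)^m$. Summing over groups and configurations, and using (7.3), we obtain

$$
\mathsf a_t(G_{k+1}(x),G_{k+1}(y))\leqslant(32\nu\epsilon_k)^m\leqslant\epsilon_k^{m/2}=\epsilon_{k+1}.
$$

Hence (7.5) holds at every level.

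*Step 5: passing between levels.* By (7.2) and (7.5), a single path connects any two positions in the definition of $G_{k+1}(x)$ in time $T_{k+1}$, with failure amplitude at most $\nu_k\epsilon_k$. Decompose according to the first failed final position, or the first successful initial position. This gives

$$
\mathsf a_{T_{k+1}}(G_k(x),G_{k+1}(x))\leqslant2\nu_k^2\epsilon_k,\qquad
\mathsf a_{T_{k+1}}(G_{k+1}(x),G_k(x))\leqslant2\nu_k^2\epsilon_k.\tag{7.7}
$$

Put $t_0:=8T_0$ and $c_*:=s_0/16$, and require $R_0\geqslant2\kappa T_0$. Given $x,y,t$ as in (7.1), let $k$ be the largest level with $8T_k\leqslant t$ and $2\kappa T_k\leqslant R$.

Use (7.7) to ascend from $G_0(x)$ to $G_k(x)$ at the start, and to descend from $G_k(y)$ to $G_0(y)$ at the end. This takes time at most $4T_k\leqslant t/2$. Divide the remaining time into equal steps with durations in $[T_k,2T_k]$. Their number lies between $t/(4T_k)$ and $t/T_k$. They connect $x$ to $y$ with displacements at most $4c_*T_k+1\leqslant s_kT_k$, and contribute an amplitude at most $t\epsilon_k/T_k$.

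By the choice of $k$, one of two cases holds.

- If $t<8T_{k+1}$, this contribution is at most $8\nu_k\epsilon_k$.
- Otherwise, $R<2\kappa T_{k+1}$. Both $\log_2\lambda_k$ and $\log_2T_{k+1}$ equal $k^2/2+o(k^2)$. For large $R_0$ we therefore have $R^\alpha\leqslant\lambda_k/2$, and the contribution is at most $\sqrt{\epsilon_k}$.

In either case, (7.2) and (7.3) give $\mathsf a_t(G_0(x),G_0(y))\leqslant1/2$.

The vectors $\xi_j$ in (3.1) lie in the range of $G_0(x)$, and $G_0(y)\preccurlyeq\sum_{y'=y}^{y+\ell-1}n_{y'}$. The sum in (7.1) is consequently at least $\tfrac38q(q-1)>1$. The statement for the infinite chain follows by letting $R\to\infty$. Condition (A3) was used only to obtain Lemma 3.1 for $\beta>0$. ∎

Theorems 4.1(c) and 7.1 establish the transition. For any $J\neq0$ and $0<\beta\leqslant\beta_0$, the commutators on the infinite chain persist. At the same temperature, they decay exponentially once the direct coupling is made small enough. Similarly, for any $\beta>0$ and $0<|J|\leqslant J_0$, they decay exponentially, and raising the temperature sufficiently makes them persist. In the persistent phase with $\beta>0$, Theorem 4.1(b) shows that the limits of long time and long chain cannot be interchanged.

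## 8. The case of Pauli matrices as system variables

Let $d=2$, with the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$ as variables and $\sigma_\pm:=(\sigma_1\pm i\sigma_2)/2$. For $g>0$ and $\zeta\in\mathbb R$, take

$$
E:=\tfrac12\sigma_3,\qquad L_{1,2}:=\sqrt g\,\sigma_\mp,\qquad h:=\sigma_1\otimes\sigma_1+\sigma_2\otimes\sigma_2+\zeta\,\sigma_3\otimes\sigma_3 .
$$

This is the XXZ chain with local emission and absorption at rates $ge^{\pm\beta/2}$, and it satisfies (A1)–(A3). The one-site dissipator is self-adjoint on $\mathfrak K$. Its nonzero eigenvalues are $-g\cosh(\beta/2)$ and $-2g\cosh(\beta/2)$. Theorem 4.1(a) thus holds with $\gamma=g\cosh(\beta/2)\geqslant g$.

For every length, temperature and direct coupling, the mean value of each two-point commutator therefore decays on the time scale $1/g$ or faster. Nevertheless, for any $J\neq0$, any $g>0$ and all sufficiently high temperatures, Theorem 7.1 applies. In the middle of a long chain of $N$ qubits, a spin then remains noncommuting with the initial spins in a block of fixed length up to time $\exp(N^\alpha)$.

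## 9. Concluding remarks

For chains of finite-level systems satisfying (A1)–(A3), we have shown that the mean square two-point CCRs have a decaying phase and a persistent phase. The persistent phase occurs at high temperature for every nonzero direct coupling. The mean values relax exponentially in both phases, so a decoherence measure based on them cannot certify that a large interconnection has become classical.

Several questions remain open. We have not shown that a single critical value separates the phases, or that the lifetime is exponential in $N$. The front estimates are specific to one dimension. At finite temperature, energy conservation is used to make the invariant state a product state, and removing it would require locality estimates for a nonequilibrium invariant state.
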